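# A Short Proof of the Logarithmic Regret Bounds for Markov Decision Processes with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ortner's logarithmic bounds on the expected regret of UCycle, an optimistic algorithm for Markov decision processes with deterministic transitions. Each edge of the transition graph is charged only for the part of its confidence width that exceeds a threshold, and all its charges fit under one integrable curve. The algorithm and the assumptions are unchanged, and the constants are equal or better. The same inequality gives the sample complexity bound, high probability bounds, and a bound with a separate gap for each edge.

*Key words:* Markov decision process, regret, upper confidence bound, clipping

## 1. Introduction

A Markov decision process (MDP) with deterministic transitions is a digraph whose edges pay random rewards, and a learner in it has to find a cycle of highest average reward. Although there may be exponentially many cycles, Ortner [1] showed that his algorithm UCycle, a relative of UCB1 [2], has expected regret with main term $O\big(\frac{|A|\log T}{\Delta}\big)$ after $T$ steps. Here $|A|$ is the number of edges and $\Delta$ is the gap between the best and the second-best cycle average. We give a simpler proof of this theorem and of its version for $\varepsilon$-optimal policies, including the constants and lower order terms.

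The difficulty is that a bad cycle may consist mostly of well explored edges, so that counting visits as for UCB1 loses a factor of the cycle length. The proof in [1] avoids this loss as in the analysis of UCRL2 by Jaksch et al. [3]. It bounds the regret of the $N_\varepsilon$ steps spent in $\varepsilon$-bad cycles by a multiple of $\sqrt{N_\varepsilon}$. This takes a rearrangement of the bad episodes, an inequality proved by induction, and an optimization over the distribution of visits among the edges. The result is then solved for $N_\varepsilon$ and substituted back.

We know of no simpler proof in later work. Zhang et al. [4] use the same inductive inequality for bandits on undirected graphs. Boone and Gaujal [5] give a gap-free bound of order $\sqrt{|A|T\log T}$ for UCycle, and Tranos and Proutiere [6] derive problem-specific lower bounds.

Our proof needs none of the steps listed above. We subtract $\varepsilon$ from each confidence width and keep the positive part, after which the edges can be treated one at a time and bad episodes need not be singled out. By the midpoint inequality for convex functions, the total charge to an edge is at most one elementary integral.

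Subtracting a threshold from confidence widths is a known device. It is the *reverse amortization* of Wang and Chen [7] for combinatorial semi-bandits, and it is close to the *clipping* of Simchowitz and Jamieson [8] for episodic MDPs. The quantity we bound is a *lenient regret* in the sense of Merlis and Mannor [9]. What we add is the observation that this device and the midpoint inequality together handle the doubling episodes of UCycle in a few lines, with no loss in the constants.

### 1.1. Outline

Sections 2 and 3 recall the setting and the algorithm. Section 4.1 contains the whole proof of the main theorem, for which only Hoeffding's inequality is quoted. Section 4.2 derives the high probability bounds and corrects one such claim of [1]. Section 5 applies the argument to edge-dependent gaps.

## 2. Deterministic Transition MDPs and Regret

As in [1], the MDP is a finite, strongly connected digraph with vertex set $S$ (the *states*) and nonempty edge set $A$ (the *actions*). Loops and parallel edges are allowed. The *diameter* $D$ is the largest distance from one state to another. The $k$-th use of an edge $a$ pays a reward $X_k(a)\in[0,1]$. All these variables are independent, and those of edge $a$ are identically distributed with unknown mean $r(a)$.

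All cycles below are simple directed cycles. We write

$$\rho(C):=\frac1{|C|}\sum_{a\in C}r(a),\qquad \rho^*:=\max_C\rho(C),\qquad \Delta:=\min_{C:\,\rho(C)<\rho^*}\big(\rho^*-\rho(C)\big),$$

with $\Delta:=\infty$ if all cycles are optimal. The values $\rho(C)$ are exactly the average rewards of stationary deterministic policies, so $\rho^*$ and $\Delta$ agree with the quantities in [1].

At step $t$ the learner chooses, based on the past, an edge $a_t$ leaving the current state. It moves along this edge and receives its reward $r_t$. The *regret*, the *regret with respect to an $\varepsilon$-optimal policy*, and the *pseudo-regret* are

$$R_T:=\sum_{t=1}^T(\rho^*-r_t),\qquad R_{T,\varepsilon}:=R_T-\varepsilon T,\qquad \bar R_T:=\sum_{t=1}^T\big(\rho^*-r(a_t)\big).$$

Given the past and $a_t$, the reward $r_t$ has mean $r(a_t)$. Hence $\mathbb E(R_T)=\mathbb E(\bar R_T)$.

## 3. The UCycle Algorithm

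Let $n_t(a)$ be the number of uses of $a$ in the first $t$ steps, and let $\hat r_t(a)$ be the average reward of these uses. For a parameter $\delta\in(0,1)$ put $L_t:=\log\frac{|A|t^4}{\delta}$. Ortner's algorithm is restated in Figure 1. Ties may be broken arbitrarily.

> **Initialization.** Until all edges have been tried, walk along tried edges by a shortest path (possibly empty) to a state with an untried outgoing edge, and take that edge.
>
> **For** episodes $i=1,2,\dots$, with $t_i$ the number of steps taken before episode $i$:
>
> ▷ *Choice of cycle.* Find a cycle $C_i$ that maximizes the average over its edges of
> $$\tilde r_i(a):=\hat r_{t_i}(a)+\sqrt{\frac{L_{t_i}}{2n_{t_i}(a)}}.$$
>
> ▷ *Transition phase.* Walk to $C_i$ along a shortest path.
>
> ▷ *Cycle phase.* Make $m_i:=\min_{a\in C_i}n_{t_i}(a)$ laps around $C_i$.

Figure 1: UCycle [1].

## 4. Online Regret Bounds

### 4.1. Logarithmic Bounds on the Expected Regret

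Fix a horizon $T>|A|$. (This restriction is inherited from [1, Proposition 3]. For smaller $T$ the regret is trivially at most $|A|$.) Write $x_+:=\max(x,0)$ and

$$L:=L_T=\log\frac{|A|T^4}{\delta},\qquad H:=D|A|\log_2\frac{2T}{|A|}+|S||A|.$$

Sums over $i$ range over the $M$ episodes with $t_i<T$. Let $g_i:=\rho^*-\rho(C_i)\in[0,1]$ be the gap of episode $i$. Let $\tau_i:=m_i|C_i|$ be the full length of its cycle phase, even if that phase ends after step $T$.

We begin with two routine facts, which correspond to Propositions 2 and 3 and Lemma 4 of [1]. The first disposes of the steps outside complete laps, and the second of failing confidence intervals.

**Proposition 1.** *For every $\varepsilon\ge0$,*

$$\bar R_T-\varepsilon T\;\le\;\sum_i\tau_i(g_i-\varepsilon)_+ +H .$$

*Proof.* A complete lap of $C_i$ contributes $|C_i|(g_i-\varepsilon)$ to the left side, and any other step contributes at most $1$. We show that there are at most $H$ other steps.

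The initialization tries one edge in the first step, and by strong connectivity each further edge within $|S|$ more steps. A lap cut off by the horizon has at most $|S|-1$ steps. Together these are at most $|S||A|$ steps.

Each transition phase has at most $D$ steps. Each episode at least doubles the count of some edge, so for $M\ge1$ the inequality of arithmetic and geometric means gives $2^{M-1}\le\prod_a n_{t_M}(a)\le(T/|A|)^{|A|}$. Thus

$$M\;\le\;1+|A|\log_2\frac{T}{|A|}\;\le\;|A|\log_2\frac{2T}{|A|},\tag{1}$$

which completes the count. □

Let $F_t$ be the event that $|\hat r_t(a)-r(a)|>\sqrt{L_t/(2n_t(a))}$ for some edge with $n_t(a)\ge1$. We say that episode $i$ *fails* if $F_{t_i}$ occurs. Let $Z$ be the sum of $\tau_i$ over the failing episodes $i\le M$.

**Lemma 2.** *We have $\mathbb P(F_t)\le2\delta/t^3$ for all $t\ge 1$, and $\mathbb E(Z)\le\frac{10}{3}\delta$.*

*Proof.* Hoeffding's inequality [10] states that the average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$. Apply it to $X_1(a),\dots,X_n(a)$ for each $a$ and each $n\le t$. A union bound gives $\mathbb P(F_t)\le2|A|te^{-L_t}=2\delta/t^3$.

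Further, $\tau_i\le\sum_{a\in C_i}n_{t_i}(a)\le t_i$, and the $t_i$ are distinct. Hence $\mathbb E(Z)\le\sum_t t\,\mathbb P(F_t)\le\frac{\pi^2}{3}\delta<\frac{10}3\delta$. □

The following inequality is the core of the proof. It holds for every realization of the rewards.

**Theorem 3.** *For every $\varepsilon>0$,*

$$\sum_i\tau_i(g_i-\varepsilon)_+\;\le\;\frac{3|A|L}{\varepsilon}+Z .$$

*Proof.* Failing episodes contribute at most $Z$. Put $w_i(a):=\sqrt{2L/n_{t_i}(a)}$. If episode $i$ does not fail, then $r(a)\le\tilde r_i(a)\le r(a)+w_i(a)$ for all $a$. The average of $\tilde r_i$ is therefore at least $\rho^*$ on an optimal cycle, and hence also on $C_i$. This gives

$$|C_i|\,g_i\;\le\;\sum_{a\in C_i}w_i(a).\tag{2}$$

Subtract $|C_i|\varepsilon$, take positive parts, and multiply by $m_i$ to get $\tau_i(g_i-\varepsilon)_+\le\sum_{a\in C_i}m_i\,(w_i(a)-\varepsilon)_+$. So it suffices to show that each edge $a$ satisfies

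$$\sum_{i:\,a\in C_i}m_i\,\big(w_i(a)-\varepsilon\big)_+\;\le\;\frac{3L}{\varepsilon}.\tag{3}$$

The function $f(x):=\big(\sqrt{3L/x}-\varepsilon\big)_+$ is nonincreasing and convex on $(0,\infty)$. By convexity, its value at the midpoint of an interval is at most its average over the interval. If $a\in C_i$ and $n:=n_{t_i}(a)$, then $m_i\le n$, so

$$m_i\,\big(w_i(a)-\varepsilon\big)_+\;=\;m_i\,f\Big(\frac{3n}{2}\Big)\;\le\;m_i\,f\Big(n+\frac{m_i}{2}\Big)\;\le\;\int_n^{n+m_i}f(x)\,dx .$$

Episode $i$ raises the count of $a$ from $n$ to at least $n+m_i$, so the intervals of integration for different episodes do not overlap. The left side of (3) is therefore at most

$$\int_0^\infty f(x)\,dx\;=\;\Big[\,2\sqrt{3Lx}-\varepsilon x\,\Big]_0^{3L/\varepsilon^2}\;=\;\frac{3L}{\varepsilon}.\qquad\square$$

The main theorem now follows directly.

**Theorem 4.** *For every $\varepsilon>0$, UCycle with parameter $\delta$ satisfies*

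$$\mathbb E(R_{T,\varepsilon})\le\frac{3|A|L}{\varepsilon}+H+\frac{10}{3}\delta
\qquad\text{and}\qquad
\mathbb E(R_T)\le\frac{12|A|L}{\Delta}+H+\frac{20}{3}\delta .$$

*Proof.* Proposition 1 and Theorem 3 give

$$\bar R_T-\varepsilon T\;\le\;\frac{3|A|L}{\varepsilon}+H+Z.\tag{4}$$

Each $g_i$ is either $0$ or at least $\Delta$, so $g_i\le2(g_i-\Delta/2)_+$. Proposition 1 with $\varepsilon=0$ and Theorem 3 with $\varepsilon=\Delta/2$ then give

$$\bar R_T\;\le\;\frac{12|A|L}{\Delta}+H+2Z.\tag{5}$$

(If $\Delta=\infty$, all $g_i$ vanish and Proposition 1 alone suffices.) Take expectations in (4) and (5) and apply Lemma 2. □

**Remark 5.** Put $K:=|A|\log_2\frac{2T}{|A|}$. The bounds on $\mathbb E(R_{T,\varepsilon})$ and $\mathbb E(R_T)$ stated in Theorem 7 and Corollary 9 of [1] are, respectively,

$$\frac{12|A|L}{\varepsilon}+H+\frac{20+15D}{12}\,\delta K
\qquad\text{and}\qquad
\frac{12|A|L}{\Delta}+H+\frac{20+15D}{6}\,\delta K .$$

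Since $T>|A|$ implies $K\ge2$, Theorem 4 contains both. In the first, it lowers the leading constant from $12$ to $3$.

### 4.2. High Probability Bounds

Let $N_\varepsilon$ be the number of steps up to $T$ that lie in cycle phases with $g_i>\varepsilon$. In [1] the regret bounds are derived from a bound on $N_\varepsilon$. Here that bound is one more consequence of Theorem 3.

**Theorem 6.** *With probability at least $1-\frac52\delta$, for all $T>|A|$ and all $\varepsilon>0$ simultaneously,*

$$N_\varepsilon\le\frac{12|A|L}{\varepsilon^2},\qquad
\bar R_T\le\frac{12|A|L}{\Delta}+H,\qquad
R_{T,\varepsilon}\le\frac{7|A|L}{\varepsilon}+H .$$

*The first two bounds hold whenever no episode fails.*

*Proof.* If no episode fails, then $Z=0$. Each step counted by $N_\varepsilon$ contributes at least $\varepsilon/2$ to $\sum_i\tau_i(g_i-\varepsilon/2)_+$, and this sum is at most $6|A|L/\varepsilon$ by Theorem 3. This proves the first bound. The second is (5).

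By Lemma 2, with probability at least $1-2\delta\sum_t t^{-3}>1-\frac52\delta$ no event $F_t$ occurs. Assume this, so that in particular no episode fails. Summing over the edges used so far, we have

$$R_{T,\varepsilon}=\Big(\bar R_T-\frac\varepsilon2T\Big)+\sum_a n_T(a)\Big(r(a)-\hat r_T(a)-\frac\varepsilon2\Big).$$

The first term is at most $6|A|L/\varepsilon+H$ by (4). As $F_T$ does not occur, the summand of an edge with $n_T(a)=n$ is at most $\sqrt{Ln/2}-\varepsilon n/2\le L/(4\varepsilon)$. The third bound follows. □

The first bound is Theorem 6 of [1]. The third implies Theorem 8 of [1], which has probability $1-\frac92\delta$, the constant $24$ in place of $7$, and an additional term $16\lambda|A|\varepsilon^{-2}\log\frac{|A|}{\delta}$, where $\lambda$ is the largest cycle length.

**Remark 7.** Corollary 9 of [1] also asserts an $O(\log T)$ bound on the realized regret $R_T$ with probability $1-\frac{13}2\delta$. For $\delta<\frac1{13}$ no algorithm can satisfy this. Take one state with two loops, one paying $0$ and the other, $a$, paying $0$ or $1$ with equal probability. Then $R_T\ge\frac T2-\sum_{k=1}^TX_k(a)$. By the central limit theorem, the right side exceeds any given $O(\log T)$ bound with probability tending to $\frac12$. The assertion becomes true when $R_T$ is replaced by $\bar R_T$, and in that form it follows from the second bound of Theorem 6.

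## 5. An Application: Edge-Dependent Gaps

Since (3) concerns a single edge, each edge may have its own threshold, as in Wang and Chen [7]. Let $\Delta_a\ge\Delta$ be the smallest value of $\rho^*-\rho(C)$ among the suboptimal cycles $C$ containing $a$, with $\Delta_a:=\infty$ if there is no such cycle.

**Corollary 8.** *UCycle with parameter $\delta$ satisfies*

$$\mathbb E(R_T)\;\le\;\sum_{a\in A}\frac{12L}{\Delta_a}+H+\frac{10}3\delta .$$

*Proof.* Suppose that episode $i$ does not fail and $g_i>0$. Then $g_i\ge\Delta_a$ for all $a\in C_i$, and (2) gives

$$\tau_ig_i\;\le\;2\sum_{a\in C_i}m_i\Big(w_i(a)-\frac{g_i}2\Big)\;\le\;2\sum_{a\in C_i}m_i\Big(w_i(a)-\frac{\Delta_a}2\Big)_+ .$$

Sum over these episodes and apply (3) with $\varepsilon=\Delta_a/2$ to each edge with $\Delta_a<\infty$. This yields $\sum_i\tau_ig_i\le\sum_a12L/\Delta_a+Z$. Proposition 1 and Lemma 2 finish the proof. □

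For example, a bandit with arm set $B$ is an MDP with one state, so $H=|B|$ and $\Delta_b=\rho^*-r(b)$ for each suboptimal arm $b$. By (1), UCycle changes arms at most $|B|-1+M\le|B|\log_2\frac{2T}{|B|}$ times. If each change costs $\gamma$, the expected regret including these costs is at most

$$\sum_{b:\,r(b)<\rho^*}\frac{12\log\frac{|B|T^4}{\delta}}{\rho^*-r(b)}+\gamma|B|\log_2\frac{2T}{|B|}+|B|+\frac{10}3\delta .$$

A bound of this form is indicated, without explicit constants, in [1, Section 5.2].

## 6. Conclusion

The logarithmic regret of UCycle rests on one fact about a single edge: over all its uses in cycle phases, the excess of its confidence width over $\varepsilon$ sums to at most $3L/\varepsilon$. The proof of this fact uses only that the number of laps never exceeds the current count of an edge on the cycle. The switching term $D|A|\log_2\frac{2T}{|A|}$ comes from the separate count in Proposition 1, and our argument does not address Ortner's question whether its factor $|A|$ is needed.
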